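\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CR}{{\tt CR}}
\newcommand{\acr}{{\tt ACR}}
\newcommand{\reg}{{\tt Reg}}
\newcommand{\vdp}{V^{\tt dp}}
\newcommand{\vce}{V^{\tt ce}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}

\title[Multiunit I.I.D. Prophet Inequalities Beyond Fixed Budgets]{Multiunit I.I.D. Prophet Inequalities Beyond Fixed Budgets and the Extreme Value Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the online selection of $k$ out of $n$ i.i.d.\ nonnegative rewards with finite positive mean. For distributions with extreme value index $\gamma\in(0,1)$, Kong and Murthy showed that the optimal policy loses a fraction $\frac{\gamma(1-\gamma)}{2}\frac{\log k}{k}+O(1/k)$ of the prophet's reward, when $n\to\infty$ first and $k\to\infty$ afterwards. We determine exactly when this law survives in the joint limit. For $c>0$, the loss is asymptotic to $c\log k/k$ along all sequences with $k\to\infty$ and $n/k\to\infty$ if and only if the distribution satisfies the von Mises condition with an index $\gamma$ such that $\gamma(1-\gamma)=2c$. Under the von Mises condition with any index $\gamma<1$, light tails included, we also find the leading term of the optimal regret in this limit.

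We then remove both the tail assumption and the limit in $n$, at the price of summing over budgets. For every distribution and every $n$, the losses at the budgets $K\le k\le L$ add up to at most $\sum_{k=K}^L\frac{\log k}{8k}+C\log(2L)$, with $C$ universal. The certainty-equivalent heuristic attains this guarantee. In particular, the worst case of the total loss over all $n$ budgets is $(\frac1{16}+o(1))\log^2 n$.
\end{abstract}

\maketitle

\section{Introduction}

A prophet inequality compares a decision-maker who must act on each offer as it arrives with a prophet who sees all offers beforehand. In the multiunit i.i.d.\ problem the offers are $n$ independent draws from a known distribution $F$ on $[0,\infty)$, and at most $k$ of them may be kept. Equivalently, a seller posts prices for $k$ identical units to $n$ successive buyers and aims to maximize welfare. Throughout, $F$ has a finite positive mean.

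Let $\vdp(n,k)$ be the expected reward of the optimal online policy, and let $\mu_{n,k}$ be the expected sum of the $k$ largest offers. The competitive ratio and the regret are
\[
\CR_{k,n}(F):=\frac{\vdp(n,k)}{\mu_{n,k}},\qquad \reg(n,k):=\mu_{n,k}-\vdp(n,k).
\]
We call $1-\CR_{k,n}(F)$ the \emph{loss}. This paper asks for which $F$, $k$ and $n$ the loss behaves like a constant times $\log k/k$.

\subsection{Known guarantees in the i.i.d.\ setting}
For $k=1$, the worst ratio over all $F$ and $n$ is about $0.745$ \cite{HK,CFHOV}. For general $k$ it is at least $1-k^ke^{-k}/k!\approx1-1/\sqrt{2\pi k}$ \cite{Yan}. Sharper descriptions through linear programs and differential equations appear in \cite{JMZ,BPV}.

Another line of work fixes $k$, fixes a distribution satisfying the extreme value condition, and lets $n\to\infty$. It starts with Kennedy and Kertz \cite{KK} for $k=1$. See \cite{LM} for a treatment that includes minimization, \cite{CLPV} for fixed prices, and \cite{FR,Ab} for multiple selections. Our starting point is the theorem of Kong and Murthy \cite{KM}. They compute $\lim_n\CR_{k,n}(F)$ in terms of $k$ and the extreme value index $\gamma$. For $\gamma\in(0,1)$ they show that this limit equals
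\begin{equation}\label{eq:intro}
1-\frac{\gamma(1-\gamma)}{2}\,\frac{\log k}{k}+O(1/k),
\end{equation}
so that the worst constant is $1/8$. For $\gamma\le0$ the limit is $1$. These statements do not cover a budget that grows with the market. For that regime \cite{KM} considers only the exact Pareto law, in a comparison of two policies. In a related continuous-time pricing model, Abdallah and Reed \cite{AR} give approximations in three regimes of the ratio of inventory to market size.

When $k$ is proportional to $n$ and the rewards are bounded, the regret depends on the local structure of $F$. It is bounded for finite supports \cite{AG}, and of order $\log n$ for regular continuous laws \cite{Lueker,Bray}. It can be of order $\log^2n$ when the support has a gap \cite{Zhang}, and polynomial in $n$ when the density also vanishes at the gap \cite[Theorem 1]{BKK}. The last example shows that no bound of order $\log k/k$ on the loss can hold for all $F$, $k$ and $n$.

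\subsection{Results on the competitive ratio when the budget grows with the market}

\subsubsection{A necessary and sufficient condition}
Theorem~\ref{thm:main} identifies all distributions whose loss is asymptotic to $c\log k/k$, for some $c>0$, whenever $k\to\infty$ and $n/k\to\infty$. They are the distributions that satisfy the von Mises condition with an index $\gamma\in(0,1)$, and then $c=\gamma(1-\gamma)/2$. For these distributions the formula of \cite{KM} is accurate uniformly over $1\le k\le o(n)$. The necessity part assumes no regularity of $F$. Thus regular variation of the tail, which is a hypothesis in \cite{KM}, is here a consequence of the behavior of the optimal policy. The extreme value condition alone is not sufficient: we give an example with $\gamma=1/2$ whose loss is not $O(\log k/k)$ in the joint limit.

\subsubsection{The regret for light and heavy tails}
Theorem~\ref{thm:regret} gives the leading term of the regret in the same limit, under the von Mises condition with any index $\gamma<1$. For example, the regret is asymptotic to $\frac12\log k$ for exponential rewards, and to $\frac{k}{2n}\log k$ for uniform rewards.

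\subsection{Results for arbitrary distributions}
Every distribution has a \emph{local index} $g(u)\in[0,1]$ at each upper quantile $u$. Theorem~\ref{thm:free} shows that the guarantee \eqref{eq:intro}, with $g(k/n)$ in place of $\gamma$, holds for every $F$ and every finite $n$ once it is summed over a range of budgets. The error is at most a universal constant times the logarithm of twice the largest budget. The constant $1/8$ is therefore a property of all distributions in this averaged sense. One consequence is
\[
\sup_F\ \sum_{k=1}^n\bigl(1-\CR_{k,n}(F)\bigr)=\Bigl(\frac1{16}+o(1)\Bigr)\log^2n .
\]
For comparison, summing the distribution-free guarantee of \cite{Yan} gives a bound of order $\sqrt n$.

\subsubsection*{A discussion of the methods}
Our period-by-period decomposition of the regret is the compensated coupling of Vera and Banerjee \cite{VB}, applied to each quantile separately. Bray \cite{Bray} used that coupling for uniform rewards, and the factor $p(1-p)/2$ that appears below is already visible in his per-period formula. Our sharp lower bound uses a martingale multiplier, in the spirit of information relaxation \cite{BSS}. We also use the observation, made in \cite{KM}, that the certainty-equivalent heuristic accepts at a uniformly random set of times. The converse and the distribution-free bound both rest on a Riccati identity for the local index, of the kind used to prove Hardy's inequality.

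\subsubsection*{Paper organization}
Section~\ref{sec:prelim} collects definitions. Sections~\ref{sec:joint} and~\ref{sec:free} state the results, and Section~\ref{sec:ex} evaluates them on examples. Section~\ref{sec:key} proves the main estimates, and Section~\ref{sec:conc} concludes. The appendices derive the theorems from those estimates.

\section{Preliminaries from Extreme Value Theory}\label{sec:prelim}

Let $Q(u):=\inf\{x:F(x)\ge1-u\}$ for $0<u<1$, and put $Q(1):=0$. This function is nonincreasing and right-continuous. Let $\nu$ be the measure on $(0,1]$ with $\nu((u,1])=Q(u)$, and define
\begin{equation}\label{eq:G}
G(u):=\int_0^uQ(v)\,dv=\int\min(u,w)\,\nu(dw),\qquad g(u):=1-\frac{uQ(u)}{G(u)}\in[0,1].
\end{equation}
The function $G$ is concave, nondecreasing, and positive on $(0,1]$. We call $g$ the \emph{local index}. Where $Q$ is differentiable, which is almost everywhere, we write
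\[
q(u):=-Q'(u),\qquad \theta(u):=\frac{u^2q(u)}{G(u)} .
\]

The distribution $F$ satisfies the \emph{extreme value condition} with index $\gamma$, written $F\in\cD_\gamma$, if its normalized sample maxima converge in law to $\exp(-(1+\gamma x)^{-1/\gamma})$. A positive measurable function $f$ is \emph{regularly varying at $0$ with index $\alpha$} if $f(xu)/f(u)\to x^\alpha$ as $u\downarrow0$, for each $x>0$. For $\gamma>0$, $F\in\cD_\gamma$ holds exactly when $Q$ is regularly varying at $0$ with index $-\gamma$ \cite[Corollary 1.2.10]{dHF}.

We use three standard facts about such a function $f$ \cite[Sections 1.5--1.6]{BGT}.
\begin{itemize}
\item \emph{Uniform convergence.} The limit is locally uniform in $x$.
\item \emph{Potter's bound.} If $\alpha'>\alpha$, then $f(w)\le2f(z)(w/z)^{\alpha'}$ for all sufficiently small $z\le w$.
\item \emph{Karamata's theorem.} As $u\downarrow 0$, $\int_0^uf\sim uf(u)/(1+\alpha)$ if $\alpha>-1$. If $\alpha<-1$, then $\int_u^{u_0}f\sim uf(u)/|1+\alpha|$ for small fixed $u_0$.
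\end{itemize}
In particular, $g(u)\to\gamma$ as $u\downarrow0$ whenever $F\in\cD_\gamma$ and $\gamma\in(0,1)$.

\begin{definition}[Von Mises condition]
We say that $F$ satisfies the von Mises condition with index $\gamma$ if $Q$ is locally absolutely continuous on some interval $(0,u_0)$ and $q$ is regularly varying at $0$ with index $-1-\gamma$, possibly after modification on a null set. We then always use the modified version of $q$.
\end{definition}

This condition implies $F\in\cD_\gamma$. If $\gamma>0$ and $F$ has a continuous positive density in its tail, it is the classical requirement $xF'(x)/(1-F(x))\to1/\gamma$; see \cite[Section 1.1]{dHF}.

\section{Optimal Competitive Ratio in the Joint Limit}\label{sec:joint}

We first record the result that we extend. For $\gamma\in(0,1)$, set $v_1=1$, and for $k>1$ let $v_k-v_{k-1}$ be the positive root of $x^{1/\gamma}+v_{k-1}x^{1/\gamma-1}=1$. Put
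\[
\acr_k(\gamma):=(1-\gamma)^{1-\gamma}\frac{v_k\,\Gamma(k)}{\Gamma(k+1-\gamma)} .
\]
Kong and Murthy \cite[Theorem 3.1 and Proposition 3.2]{KM} prove that
\begin{align}
\lim_{n\to\infty}\CR_{k,n}(F)&=\acr_k(\gamma)\qquad\text{for fixed $k$ and $F\in\cD_\gamma$},\label{eq:KM1}\\
\acr_k(\gamma)&=1-\frac{\gamma(1-\gamma)}2\,\frac{\log k}k+O(1/k)\qquad\text{for fixed $\gamma$}.\label{eq:KM2}
\end{align}
By the \emph{joint limit} we mean the limit along an arbitrary sequence of pairs $(n,k)$ with $k\to\infty$ and $n/k\to\infty$.

\subsection{A sharp characterization}

\begin{theorem}\label{thm:main}
Let $F$ be any distribution on $[0,\infty)$ with finite positive mean, and let $c>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] In the joint limit, $1-\CR_{k,n}(F)\sim c\,\dfrac{\log k}{k}$.
\item[(b)] $F$ satisfies the von Mises condition with an index $\gamma\in(0,1)$ such that $\gamma(1-\gamma)=2c$.
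\item[(c)] $F\in\cD_\gamma$ for some $\gamma\in(0,1)$ with $\gamma(1-\gamma)=2c$, and
\[
\CR_{k,n}(F)=\acr_k(\gamma)+o\Bigl(\frac{\log(k+1)}{k}\Bigr)
\]
along every sequence with $n/k\to\infty$, whether or not $k$ is bounded.
\end{enumerate}
In particular, no distribution satisfies {\rm(a)} with $c>1/8$.
\end{theorem}

The bounded-$k$ case of (c) is \eqref{eq:KM1}, which we use and do not reprove. We use \eqref{eq:KM1} and \eqref{eq:KM2} only to connect (c) with the other two statements. The equivalence of (a) and (b) does not depend on them.

\subsection{The regret for every index below one}

\begin{theorem}\label{thm:regret}
Let $F$ satisfy the von Mises condition with an index $\gamma<1$, and write $p=k/n$. In the joint limit,
\[
\reg(n,k)\sim\tfrac12\,p\,q(p)\log k,\qquad 1-\CR_{k,n}(F)\sim\frac{\theta(p)}2\,\frac{\log k}{k}.
\]
\end{theorem}

A simple policy attains this regret. Recall that the \emph{certainty-equivalent (CE) heuristic}, with $j$ units and $t$ offers left, accepts an offer in the top $j/t$ quantile, breaking ties at random. Fix an integer $m\ge1$ with $m>-\gamma$. Run the CE heuristic as if the budget were $k+m$, and stop after $k$ acceptances. The $m$ fictitious units keep the policy from ending with a run of very low thresholds.

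\section{Guarantees of the CE Heuristic for Arbitrary Distributions}\label{sec:free}

Let $\vce(n,k)$ be the expected reward of the CE heuristic. The prophet earns at most $nG(k/n)$, by \eqref{eq:mu} below. Hence
\[
1-\CR_{k,n}(F)\ \le\ \ell_{k,n}:=1-\frac{\vce(n,k)}{nG(k/n)} .
\]
In this section $C$ denotes a universal constant.

\subsection{An expansion summed over budgets}

\begin{theorem}\label{thm:free}
For every distribution $F$ on $[0,\infty)$ with finite positive mean and all integers $1\le K\le L\le n$,
\[
\sum_{k=K}^L\bigl(1-\CR_{k,n}(F)\bigr)\le\sum_{k=K}^L\ell_{k,n}\le\sum_{k=K}^L\frac{g_k(1-g_k)}2\,\frac{\log k}k+C\log(2L),
\]
where $g_k:=g(k/n)$.
\end{theorem}

The error term matches the sum of the $O(1/k)$ errors in \eqref{eq:KM2} over $k\le L$. The distribution may be discrete or singular, and it may depend on $n$.

\begin{corollary}\label{cor:free}
Let $F$ range over the distributions in Theorem~\ref{thm:free}.
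\begin{enumerate}
\item[(i)] For all $F$ and $L\le n$, $\ \sum_{k\le L}(1-\CR_{k,n}(F))\le\frac1{16}\log^2L+C\log(2L)$.
\item[(ii)] As $n\to\infty$, $\ \sup_F\sum_{k\le n}(1-\CR_{k,n}(F))\sim\frac1{16}\log^2n$.
\item[(iii)] For all $F$, $2K\le n$ and $s>0$, at most $CK/s$ of the budgets $k\in[K,2K]$ have a loss above $s\log(2K)/K$.
\item[(iv)] Fix $F\in\cD_\gamma$ with $\gamma\in(0,1)$. If $L/K\to\infty$ and $L/n\to0$, then
\[
\sum_{k=K}^L\bigl(1-\CR_{k,n}(F)\bigr)\le(1+o(1))\sum_{k=K}^L\frac{\gamma(1-\gamma)}2\,\frac{\log k}k .
\]
\end{enumerate}
\end{corollary}

Part (iv) needs only the hypothesis of \cite{KM}. It says that the guarantee \eqref{eq:intro} holds on average in the joint limit, even for distributions that violate it at individual budgets.

\subsection{A guarantee at a single budget}
A local smoothness assumption removes the need for averaging.

\begin{proposition}\label{prop:point}
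Let $2k\le n$ and $p=k/n$. Suppose that $Q$ is absolutely continuous on $(p/2,2p)$ and that $\theta\le\beta$ almost everywhere there. Then
\[
\CR_{k,n}(F)\ge1-\frac\beta2\,\frac{\log k}k-\frac{C(1+\beta)}k .
\]
Consequently, $\acr_k(\gamma)\ge1-\frac{\log k}{8k}-\frac Ck$ for all $k\ge1$ and all $\gamma\in(0,1)$.
\end{proposition}

The last bound is uniform in $\gamma$, whereas the remainder in \eqref{eq:KM2} is derived for a fixed index.

\section{Evaluation of the Performance Guarantees}\label{sec:ex}

\subsection{Standard distributions}
Theorem~\ref{thm:regret} gives the following leading terms in the joint limit.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lccc}
\toprule
Distribution & Index & Regret & Loss\\
\midrule
Pareto, $Q(u)=u^{-\gamma}$ & $\gamma\in(0,1)$ & $\frac\gamma2(n/k)^\gamma\log k$ & $\frac{\gamma(1-\gamma)\log k}{2k}$\\
Exponential, mean $1$ & $0$ & $\frac12\log k$ & $\frac{\log k}{2k\log(n/k)}$\\
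Standard half-normal & $0$ & $\frac{\log k}{2\sqrt{2\log(n/k)}}$ & $\frac{\log k}{4k\log(n/k)}$\\
Uniform on $[0,1]$ & $-1$ & $\frac{k\log k}{2n}$ & $\frac{\log k}{2n}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The extreme value condition does not suffice}
Let $h:=\sum_{j\ge1}j\,2^{3j/2}\,\one_{[2^{-j},\,2^{-j}+8^{-j}]}$ and $Q(u):=u^{-1/2}+\int_u^1h$. Since $h$ is integrable, $Q(u)=u^{-1/2}+O(1)$. Thus $F\in\cD_{1/2}$, and \eqref{eq:KM1} holds with $\gamma=1/2$.

At the midpoint $p_j$ of the $j$th interval, however, $\theta(p_j)\sim j/2$. Take $k=\lfloor np_j\rfloor$. By Proposition~\ref{prop:diff} and \eqref{eq:mu},
\[
\frac{k}{\log k}\bigl(1-\CR_{k,n}(F)\bigr)\longrightarrow\frac{(1-p_j)\theta(p_j)}2\qquad(n\to\infty).
\]
Letting $j$ grow slowly with $n$ gives a sequence in the joint limit along which the left side tends to infinity.

\section{Key Ingredients in the Proofs of Main Results}\label{sec:key}

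We number the periods backwards, $t=n,\dots,1$, and write the offer in period $t$ as $Q(U_t)$, where the $U_t$ are independent and uniform on $(0,1)$. Revealing $U_t$ amounts to allowing randomization, so it does not change the optimal value. Let $\cF_t:=\sigma(U_n,\dots,U_{t+1})$.

A \emph{threshold policy} chooses an $\cF_t$-measurable $u_t\in[0,1]$ and accepts when $U_t\le u_t$. We write $I_t:=\one\{U_t\le u_t\}$, and $J_t$ for the budget left at the start of period $t$. The expected reward is $\sum_t\E G(u_t)$. The policy is \emph{full} if it makes exactly $k$ acceptances. By the Bellman equation and the nonnegativity of rewards, some full threshold policy is optimal.

The CE heuristic has $u_t=Y_t:=J_t/t$. Each set of $k$ acceptance times has probability $k!(n-k)!/n!$, so the heuristic is full and
\begin{equation}\label{eq:hyp}
P(J_t=j)=\binom tj\binom{n-t}{k-j}\Big/\binom nk .
\end{equation}
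Let $p=k/n$, so that $\E Y_t=p$. Hoeffding \cite[Theorem 4]{Hoe} showed that $\E f(J_t)\le\E f(\mathrm{Bin}(t,p))$ for continuous convex $f$. The usual binomial moment bounds then give $\E(Y_t-p)^2\le p(1-p)/t$ and, when $tp\ge1$,
\begin{equation}\label{eq:mom}
\E(Y_t-p)^4\le4p^2/t^2,\qquad \E(Y_t-p)^{2r}\le C_r(p/t)^r\quad(r=1,2,\dots).
\end{equation}

\subsection{The prophet's performance and the regret of a policy}
Let $k<n$, and let $B$ be the $k$th smallest of $n-1$ independent uniform variables. Then $\E B=p$ and $\operatorname{Var}B\le p/n$. The prophet takes an offer when its label is below the $k$th smallest of the other labels, so $\mu_{n,k}=n\E G(B)$. Jensen's inequality and the bound $G(B)\ge G(p)\min(1,B/p)$ yield
\begin{equation}\label{eq:mu}
(1-k^{-1/2})\,nG(p)\le\mu_{n,k}\le nG(p).
\end{equation}
This is also true for $k=n$. For $z\in(0,1)$ and $\delta>0$, define the nonnegative functions
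\[
D_z(u):=G(z)+Q(z)(u-z)-G(u),\qquad h_\delta(d):=\max_{|y|\le\delta}\bigl(yd-y^2/2\bigr).
\]
Note that $D_z(u)$ is the integral of $|w-u|$ against $\nu(dw)$ over $(\min(u,z),\max(u,z)]$. Also, $h_\delta(d)=d^2/2$ for $|d|\le\delta$, and $h_\delta$ continues linearly outside this range.

\begin{lemma}\label{lem:id}
Let $k<n$, and let $\Delta:=\mu_{n,k}-\sum_t\E G(u_t)$ be the regret of a full threshold policy.
\begin{enumerate}
\item[(i)] For every $z\in(0,1)$, $\ \Delta=\sum_t\E D_z(u_t)-n\E D_z(B)$.
\item[(ii)] Let $\pi_t(w)$ be the probability that $\mathrm{Bin}(t-1,w)\ge j$, evaluated at $j=J_t$. Then $\Delta=\int R(w)\,\nu(dw)$, where
\[
R(w)=\sum_t\E\bigl[(u_t-w)^+\pi_t(w)+(w-u_t)^+(1-\pi_t(w))\bigr]\ge0 .
\]
\item[(iii)] If $\nu(dw)\ge b\,dw$ on $[z-\delta,z+\delta]\subset(0,1)$, where $b\ge0$, then
\[
\Delta\ge b\Bigl[\sum_t\E h_\delta(u_t-z)-\frac n2\,\E(B-z)^2\Bigr].
\]
\end{enumerate}
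\end{lemma}

\begin{proof}
We have $\sum_t\E u_t=k=n\E B$. Hence $n\E f(B)-\sum_t\E f(u_t)$ does not change when an affine function is added to $f$. This gives (i).

By \eqref{eq:G}, $\Delta=\int R\,d\nu$ with $R(w):=n\E\min(B,w)-\sum_t\E\min(u_t,w)$. Let $N_t:=\#\{s\le t:U_s\le w\}$. Then $n\E\min(B,w)=\E\min(k,N_n)$. Checking the four cases shows that
\[
\min(J_t,N_t)-\min(J_{t-1},N_{t-1})-I_t\one\{U_t\le w\}
\]
equals $\one\{w<U_t\le u_t,\ N_{t-1}\ge J_t\}+\one\{u_t<U_t\le w,\ N_{t-1}<J_t\}$. The variable $N_{t-1}$ is independent of $(\cF_t,U_t)$. Summing over $t$ and taking expectations gives (ii).

Since $R\ge0$, we have $\Delta\ge b\int_{z-\delta}^{z+\delta}R(w)\,dw$ in (iii). The function $u\mapsto\int_{z-\delta}^{z+\delta}\min(u,w)\,dw$ is affine minus $h_\delta(u-z)$. Together with $h_\delta(d)\le d^2/2$, this gives (iii).
\end{proof}

\subsection{Bounds on the optimal value function}
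The first bound measures how far the thresholds of any full policy must move. It does not involve $F$.

\begin{proposition}\label{prop:lower}
For each $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ such that, for all $k<n$ and every full threshold policy,
\[
\sum_t\E h_{\varepsilon p}(u_t-p)\ge\tfrac12p(1-p)\log k-C_\varepsilon p,\qquad p=k/n .
\]
\end{proposition}

\begin{proof}
Put $\delta=\varepsilon p$, $T=\lceil2/\delta\rceil$, $d_t=u_t-p$ and $\xi_t=\one\{U_t\le p\}-p$. Define
\[
y_n=0,\qquad \alpha_t=t^{-1}\one\{t>T,\ |y_t|\le\delta/2\},\qquad y_{t-1}=y_t-\alpha_t\xi_t .
\]
Then $y_n,\dots,y_0$ is a martingale, $y_t$ and $\alpha_t$ are $\cF_t$-measurable, and $|y_t|+\alpha_t\le\delta$. Since $\E y_t^2=p(1-p)\sum_{s>t}\E\alpha_s^2$, we have
\begin{equation}\label{eq:y}
\E y_t^2\le p/t\quad(t\ge1),\qquad \sum_{t=1}^n\E y_t^2\le p(1-p)\sum_t\E\alpha_t .
\end{equation}
The policy is full, so $\sum_td_t=-\sum_t(I_t-u_t)$. By orthogonality of martingale differences,
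\[
\sum_t\E y_td_t=\E\Bigl[y_0\sum_td_t\Bigr]=\sum_t\E\,\alpha_t\bigl(\min(u_t,p)-pu_t\bigr)\ge\sum_t\E\,\alpha_t\bigl(p(1-p)-|d_t|\bigr).
\]
Taking $y=y_t+\alpha_t\operatorname{sgn}d_t$ in the definition of $h_\delta$ gives
\[
h_\delta(d_t)\ge y_td_t+\alpha_t|d_t|-\tfrac12(|y_t|+\alpha_t)^2 .
\]
Sum this over $t$, and use the preceding display and \eqref{eq:y}:
\[
\sum_t\E h_\delta(d_t)\ge\frac{p(1-p)}2\sum_t\E\alpha_t-\sum_{t>T}\Bigl(\frac{\sqrt p}{t^{3/2}}+\frac1{2t^2}\Bigr)\ge\frac{p(1-p)}2\sum_t\E\alpha_t-2p .
\]
Finally, Chebyshev's inequality and $2/\delta\le T\le4/\delta-1$ give
\[
\sum_t\E\alpha_t\ge\sum_{T<t\le n}\frac1t\Bigl(1-\frac{4p}{\delta^2t}\Bigr)\ge\log\frac{n+1}{T+1}-\frac{4p}{\delta^2T}\ge\log k-\log\frac4\varepsilon-\frac2\varepsilon .\qedhere
\]
\end{proof}

The second bound analyzes the policy described after Theorem~\ref{thm:regret}.

\begin{proposition}\label{prop:upper}
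Fix an integer $m\ge1$ and $\varepsilon\in(0,1/2)$. Let $z=(k+m)/n<1$. Suppose that, for some $b,A\ge0$ and all $u\in[0,1]$,
\[
D_z(u)\le\tfrac b2(u-z)^2\ \text{ if }|u-z|\le\varepsilon z,\qquad\text{and}\qquad D_z(u)\le Az^2\max(1,u/z)^{m+1}.
\]
Then $\reg(n,k)\le\frac12bz\,(1+\log(k+m))+C_{\varepsilon,m}Az$.
\end{proposition}

\begin{proof}
Let $J_t$ and $Y_t$ refer to the CE heuristic with budget $k+m$. Our policy has $u_t=Y_t\one\{J_t>m\}$, and it is full for the budget $k$. By Lemma~\ref{lem:id}(i), its regret is at most $\sum_t\E D_z(u_t)$. Constants $C$ below depend only on $\varepsilon$ and $m$.

Suppose that $tz\ge2m$. If $|Y_t-z|\le\varepsilon z$, then $J_t>m$ and so $u_t=Y_t$. Otherwise $\max(1,u_t/z)\le(1+1/\varepsilon)|Y_t/z-1|$. By \eqref{eq:mom},
\[
\E D_z(u_t)\le\frac{bz}{2t}+CAz^2\,\E(Y_t/z-1)^{2m+2}\le\frac{bz}{2t}+\frac{CA}{t^2}.
\]
These terms sum to at most $\frac12bz(1+\log(nz))+CAz$.

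Now suppose that $tz<2m$. For $j>m$ we have $j^{m+1}\le(m+1)^{m+1}\binom j{m+1}$. Moreover, $\E\binom{J_t}{m+1}\le\binom t{m+1}z^{m+1}\le(tz)^{m+1}$. Hence $\E(u_t/z)^{m+1}\le C$, and so $\E D_z(u_t)\le CAz^2$. There are fewer than $2m/z$ such periods.
\end{proof}

\subsection{What the regret reveals about the distribution}
For the converse we fix a quantile $p\in(0,1)$, take $k=\lfloor np\rfloor$, and let $n\to\infty$. The two results below recover local information about $\nu$ from the regret. In their proofs, constants may depend on $F$ and $p$, but not on $n$ or $t$.

\begin{proposition}\label{prop:diff}
If $Q$ is differentiable at $p$, then $\reg(n,\lfloor np\rfloor)/\log n\to\frac12p(1-p)q(p)$.
\end{proposition}

\begin{proof}
Fix $\eta>0$ and write $p_n=k/n$. The function $D_p$ is bounded, and $D_p(u)=(q(p)+o(1))(u-p)^2/2$ as $u\to p$. Hence
\[
D_p(u)\le\tfrac12(q(p)+\eta)(u-p)^2+C_\eta(u-p)^4\qquad(0\le u\le1).
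\]
Under the CE heuristic, $\E(Y_t-p)^2\le p_n(1-p_n)/t+n^{-2}$ and $\E(Y_t-p)^4\le C/t^2$. Lemma~\ref{lem:id}(i) therefore bounds the regret by $\frac12(q(p)+\eta)p(1-p)\log n+O(1)$.

For the lower bound we may assume $q(p)>\eta$. By differentiability and monotonicity, some $\varepsilon\in(0,1/2)$ satisfies $|Q(v)-Q(p)|\ge(q(p)-\eta)\min(|v-p|,\varepsilon p)$ for all $v$. Integrating gives
\[
D_p(u)\ge(q(p)-\eta)\,h_{\varepsilon p}(u-p)\ge(q(p)-\eta)\bigl(h_{\varepsilon p_n}(u-p_n)-1/n\bigr).
\]
Also $n\E D_p(B)\le Cn\E(B-p)^2=O(1)$. Apply Lemma~\ref{lem:id}(i) and Proposition~\ref{prop:lower} to an optimal policy, and then let $\eta\downarrow0$.
\end{proof}

At a jump of $Q$, more precise lower bounds are available for particular distributions \cite{Zhang}. We need a bound that applies to any singular component of $\nu$, including a continuous one.

\begin{proposition}\label{prop:sing}
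Suppose that $\nu(dw)\ge b\,dw$ on a neighborhood of $p$, for some $b>0$, and that $\nu([p-x,p+x])/x\to\infty$ as $x\downarrow0$. Then $\reg(n,\lfloor np\rfloor)/\log n\to\infty$.
\end{proposition}

\begin{proof}
Suppose that the regret is $O(\log n)$ along a subsequence, and take $n$ in that subsequence. For an optimal full threshold policy, put $d_t=u_t-p$ and $Z_t=J_t-tp$. Let $H_n=\sum_{t\le n}1/t$.

\emph{Step 1: second moments.} For $|d|\le1$ and $\delta\le1$ we have $h_\delta(d)\ge\delta d^2/2$. Lemma~\ref{lem:id}(iii) thus gives $\sum_t\E d_t^2\le C_1H_n$. The policy is full, so $Z_t=\E[\sum_{s\le t}d_s\mid\cF_t]$. Jensen's inequality and Hardy's inequality yield
\[
\sum_t\frac{\E Z_t^2}{t^2}\le\E\sum_t\Bigl(\frac1t\sum_{s\le t}|d_s|\Bigr)^2\le4C_1H_n .
\]

\emph{Step 2: a first moment.} The variable $S_t:=\sum_{s\le t}(\one\{U_s\le p\}-p)$ has mean zero and is independent of $Z_t$. Hence $\E|Z_t|\le\E|Z_t-S_t|$, and so $\E|S_t|\le2\E|Z_t-S_t|$. Since $Z_t-S_t=\sum_{s\le t}(I_s-\one\{U_s\le p\})$, there is $a>0$ such that
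\[
\sum_{s\le t}\E|d_s|\ge\E|Z_t-S_t|\ge\tfrac12\E|S_t|\ge8a\sqrt t\qquad(1\le t\le n).
\]
Summation by parts gives
\[
\sum_t\frac{\E|d_t|}{\sqrt t}\ge8a\sum_t\frac{\sqrt t-\sqrt{t-1}}{\sqrt t}\ge4aH_n .
\]

\emph{Step 3: the threshold often stays away from $p$.} Draw an independent period $\tau$ with $P(\tau=t)=1/(tH_n)$. The variable $W=\sqrt\tau\,|d_\tau|$ satisfies $\E W\ge4a$ and $\E W^2\le C_1$. By the Paley--Zygmund inequality, $P(W\ge2a)\ge4a^2/C_1=:3c_1$. Since $\E[Z_\tau^2/\tau]\le4C_1$, there is a constant $\Lambda$ with $P(|Z_\tau|>\Lambda\sqrt\tau)\le c_1$. For any fixed $t_0$, also $P(\tau\le t_0)\le c_1$ when $n$ is large. Therefore
\[
\sum_{t>t_0}\frac{P(E_t)}t\ge c_1H_n,\qquad E_t:=\bigl\{|d_t|\ge2a/\sqrt t,\ |Z_t|\le\Lambda\sqrt t\bigr\}.
\]

\emph{Step 4: these periods are costly.} Suppose that $E_t$ occurs and $|w-p|\le a/\sqrt t$. Then $|u_t-w|\ge a/\sqrt t$ and $|J_t-(t-1)w|\le(\Lambda+a+1)\sqrt t$. By the Berry--Esseen theorem, there is $c_2>0$ such that $c_2\le\pi_t(w)\le1-c_2$ for all large $t$. Given any $M$, choose $t_0$ so large that this holds for $t>t_0$, and that $\nu([p-x,p+x])\ge Mx$ for $x\le a/\sqrt{t_0}$. Lemma~\ref{lem:id}(ii) gives, for large $n$,
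\[
\reg(n,k)\ge\sum_{t>t_0}P(E_t)\,\frac{c_2a}{\sqrt t}\cdot\frac{Ma}{\sqrt t}\ge c_1c_2a^2MH_n .
\]
The constants $c_1,c_2,a$ do not depend on $M$, so this is a contradiction.
\end{proof}

\subsection{A Riccati identity for the local index}

\begin{lemma}\label{lem:ric}
Let $\lambda(dw):=w\,\nu(dw)/G(w)$. As measures on $(0,1]$,
\begin{equation}\label{eq:ric}
\lambda(dw)=dg(w)+g(w)(1-g(w))\,\frac{dw}w .
\end{equation}
In particular, $\lambda([x,y])\le1+\int_x^yg(1-g)\,\frac{dw}w$ whenever $0<x\le y\le1$.
\end{lemma}

\begin{proof}
The function $w/G(w)$ is locally Lipschitz, with derivative $g/G$, and $dQ=-\nu$. Apply the product rule to $g=1-(w/G)Q$, and use $Q/G=(1-g)/w$. The last claim follows because $0\le g\le1$.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

The two halves of this paper use \eqref{eq:ric} in opposite ways. If the loss follows the law $c\log k/k$, the identity becomes a differential equation that forces the local index to converge. For an arbitrary distribution, the term $dg$ can be large near individual budgets, but it telescopes when the budgets are summed. What remains is $g(1-g)\le1/4$, which is the source of the constant $1/8$.

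Some questions remain. Theorem~\ref{thm:main} does not classify the distributions whose loss is $o(\log k/k)$. Theorem~\ref{thm:free} is an upper bound, and we have not optimized its constant $C$. It would also be interesting to find an analogue of the local index for problems with several resources.

\appendix

\section{Proofs of results in Section \ref{sec:joint}}

\subsection{Proof of Theorem~\ref{thm:regret}}
Fix $\varepsilon\in(0,1/2)$ and an integer $m\ge1$ with $m>-\gamma$. Put $z=(k+m)/n$, so that $z\sim p$. By uniform convergence, there are $b_\pm=(1+O(\varepsilon)+o(1))q(p)$ such that $b_-\le q\le b_+$ on both $[(1-\varepsilon)p,(1+\varepsilon)p]$ and $[(1-\varepsilon)z,(1+\varepsilon)z]$. The constant in $O(\varepsilon)$ depends only on $\gamma$.

\subsubsection*{Step 1: lower bound}
Apply Lemma~\ref{lem:id}(iii), centered at $p$ with $\delta=\varepsilon p$, and Proposition~\ref{prop:lower} to an optimal policy. This gives
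\[
\reg(n,k)\ge b_-\bigl[\tfrac12p(1-p)\log k-C_\varepsilon p-\tfrac12p\bigr].
\]

\subsubsection*{Step 2: upper bound}
The first hypothesis of Proposition~\ref{prop:upper} holds with $b=b_+$. We check the second with $A=O(q(z))$. For $u\le z$, Karamata's theorem gives
\[
D_z(u)\le\int_0^zwq(w)\,dw\sim\frac{z^2q(z)}{1-\gamma}.
\]
For $u>z$ we have $D_z(u)\le u\,\nu((z,u])$. Since $m-1>-1-\gamma$, Potter's bound provides a fixed $u_1>0$ with $q(w)\le2q(z)(w/z)^{m-1}$ for $z\le w\le u_1$. Therefore
\[
\nu((z,u])\le2zq(z)(u/z)^m+Q(u_1)\one\{u>u_1\}.
\]
The function $z^{1-m}q(z)$ has negative index, so it tends to infinity as $z\downarrow0$. For small $z$, the last term is thus at most $zq(z)(u/z)^m$. Hence $D_z(u)\le3z^2q(z)(u/z)^{m+1}$. Proposition~\ref{prop:upper} now gives
\[
\reg(n,k)\le\tfrac12b_+z\bigl(1+\log(k+m)\bigr)+O(pq(p)).
\]

Divide both bounds by $\frac12pq(p)\log k$, take the joint limit, and let $\varepsilon\downarrow0$. This proves the formula for the regret. The formula for the loss follows because $\mu_{n,k}\sim nG(p)$ by \eqref{eq:mu}. \qed

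\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection*{Step 1: {\rm(b)} implies {\rm(a)}}
Karamata's theorem gives $uq(u)\sim\gamma Q(u)$ and $uQ(u)\sim(1-\gamma)G(u)$ as $u\downarrow0$. Hence $\theta(u)\to\gamma(1-\gamma)=2c$, and Theorem~\ref{thm:regret} applies.

\subsubsection*{Step 2: {\rm(a)} implies absolute continuity}
Let $\eta>0$. By (a), there is $K_\eta>1$ such that
\[
\Bigl|\frac{k}{\log k}\bigl(1-\CR_{k,n}(F)\bigr)-c\Bigr|\le\eta\qquad\text{whenever $k\ge K_\eta$ and $n\ge K_\eta k$}.
\]
Fix $p<1/K_\eta$, take $k=\lfloor np\rfloor$, and let $n\to\infty$. By \eqref{eq:mu}, $\mu_{n,k}/k\to G(p)/p$. Therefore
\begin{equation}\label{eq:limpts}
\text{all limit points of }\ \frac{p}{G(p)}\cdot\frac{\reg(n,\lfloor np\rfloor)}{\log n}\ \text{ lie in }[c-\eta,c+\eta].
\end{equation}
If $Q$ is differentiable at $p$, Proposition~\ref{prop:diff} gives $|\frac12(1-p)\theta(p)-c|\le\eta$. So $\theta(p)\to2c$ as $p\downarrow0$ through points of differentiability. We modify $q$ on the remaining null set so that this convergence is unrestricted.

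Take $\eta=c/2$ and $p_0=1/K_\eta$. Then $q(p)\ge cG(p)/p^2$ almost everywhere on $(0,p_0)$. The absolutely continuous part of $\nu$ has density $q$, so the first hypothesis of Proposition~\ref{prop:sing} holds at every point of $(0,p_0)$.

A singular measure on the line has infinite symmetric derivative almost everywhere with respect to itself \cite[Theorem 7.15]{Rudin}. If the singular part of $\nu$ charged $(0,p_0)$, the second hypothesis of Proposition~\ref{prop:sing} would therefore hold at some point there. This would contradict \eqref{eq:limpts}. Hence $Q$ is locally absolutely continuous on $(0,p_0)$.

\subsubsection*{Step 3: {\rm(a)} implies {\rm(b)}}
On $(0,p_0)$ we now have $\lambda(dw)=\theta(w)\,dw/w$. Put $f(s)=g(e^{-s})$. For large $s$, this function is locally absolutely continuous with values in $[0,1]$. By \eqref{eq:ric}, almost everywhere,
\[
f'(s)=\varphi(f(s))+o(1),\qquad \varphi(x):=x(1-x)-2c .
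\]
Suppose that $f$ has no limit as $s\to\infty$. Choose a nondegenerate closed interval that lies strictly between $\liminf f$ and $\limsup f$ and contains no zero of $\varphi$. Then $f$ crosses this interval infinitely often in both directions. But for large $s$, the derivative $f'$ has a fixed sign almost everywhere while $f$ is in the interval. This is a contradiction, so $f$ has a limit $\gamma$.

Since $f$ is bounded, $\varphi(\gamma)=0$. Thus $\gamma(1-\gamma)=2c$, and in particular $\gamma\in(0,1)$ and $c\le1/8$. Next, $uG'(u)/G(u)=1-g(u)\to1-\gamma$. Integrating this relation shows that $G$ is regularly varying at $0$ with index $1-\gamma$. So $q(u)=\theta(u)G(u)/u^2$ is regularly varying with index $-1-\gamma$, which is (b).

\subsubsection*{Step 4: the equivalence with {\rm(c)}}
Assume (b), so that $F\in\cD_\gamma$. Any sequence with $n/k\to\infty$ has a subsequence on which $k$ is constant or $k\to\infty$. In the first case the estimate in (c) is \eqref{eq:KM1}. In the second it follows from (a) and \eqref{eq:KM2}. This proves (c). Conversely, (c) and \eqref{eq:KM2} imply (a). \qed

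\section{Proofs of results in Section \ref{sec:free}}

\subsection{Proof of Theorem~\ref{thm:free}}
All constants in this appendix are universal. For the CE heuristic with budget $k$, write $p=k/n$ and
\[
\kappa_{t,k}(w):=\min(p,w)-\E\min(Y_t,w)=\E(Y_t-w)^+-(p-w)^+\ge0 .
\]
This equals $\E(w-Y_t)^+$ for $w\le p$, and $\E(Y_t-w)^+$ for $w\ge p$. By \eqref{eq:G},
\begin{equation}\label{eq:ell}
\ell_{k,n}=\frac1n\sum_{t=1}^n\Bigl(1-\frac{\E G(Y_t)}{G(p)}\Bigr)=\frac1n\sum_{t=1}^n\int\kappa_{t,k}(w)\,\frac{\nu(dw)}{G(p)} .
\end{equation}
When $tp\ge1$, the moment bounds in \eqref{eq:mom} and just before it give
\begin{equation}\label{eq:kap}
\kappa_{t,k}(w)\le\min\Bigl\{\sqrt{p/t},\ \frac{4p^2}{t^2|w-p|^3}\Bigr\}.
\end{equation}

\subsubsection*{Step 1: localization}
Each summand in \eqref{eq:ell} is at most $1$, so the periods $t<1/p$ contribute at most $1/k$ to $\ell_{k,n}$. Now let $tp\ge1$. For $w\le p/2$, \eqref{eq:mom} gives $\kappa_{t,k}(w)\le wP(Y_t\le p/2)\le64w/(tp)^2$. For $w\ge2p$, \eqref{eq:kap} gives $\kappa_{t,k}(w)\le4p/(tp)^2$. Since $\int\min(w,p)\,\nu(dw)=G(p)$, these two ranges of $w$ contribute at most
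\[
\frac{64}n\sum_{t\ge1/p}(tp)^{-2}\le\frac{128}k .
\]
On the remaining range, concavity gives $G(w)/G(p)\le\max(1,w/p)\le1+|w-p|/p$. Hence
\begin{equation}\label{eq:near}
\ell_{k,n}\le\frac{129}k+\sum_{1/p\le t\le n}\int_{(p/2,\,2p)}\kappa_{t,k}(w)\Bigl(1+\frac{|w-p|}p\Bigr)\frac{\lambda(dw)}{nw}.
\end{equation}

\subsubsection*{Step 2: summing the kernel over budgets}
Insert $1/\binom nk=(n+1)\int_0^1x^k(1-x)^{n-k}\,dx$ into \eqref{eq:hyp} and use the binomial theorem. For each $0\le j\le t$, the probabilities $P(J_t=j)$ summed over $k=0,\dots,n$ add up to
\[
(n+1)\int_0^1\binom tjx^j(1-x)^{t-j}\,dx=\frac{n+1}{t+1}.
\]
Therefore $\sum_{k=0}^n\kappa_{t,k}(w)=(n+1)(\phi_t(w)-\phi_n(w))$, where $\phi_t(w):=\frac1{t+1}\sum_{j=0}^t(j/t-w)^+$.

The trapezoidal rule with mesh $1/t$ overestimates $\int_0^1(x-w)^+dx$ by an amount in $[0,1/(8t^2)]$. This says that
\[
0\le\phi_t(w)-\frac{(1-w)^2}2-\frac{w(1-w)}{2(t+1)}\le\frac1{8t(t+1)} .
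\]
It follows that
\begin{equation}\label{eq:sum1}
\sum_{k=0}^n\kappa_{t,k}(w)\le\frac{nw}{2t}+\frac n{8t^2}.
\end{equation}

Next fix $w$ and $t$, and consider the budgets for which this pair occurs in \eqref{eq:near}. They satisfy $w/2<p<2w$ and $tp\ge1$, and so $tw\ge1/2$. With $\sigma=\sqrt{w/t}$, the bound \eqref{eq:kap} gives
\[
\kappa_{t,k}(w)\frac{|w-p|}p\le\frac{C\sigma^2}w\min\Bigl\{1,\frac{\sigma^2}{(w-k/n)^2}\Bigr\}.
\]
The minima sum over $k$ to at most $1+4n\sigma$. This is at most $Cn\sigma$, because $n\sigma\ge\sqrt{nw}\ge1/\sqrt2$. Combining this with \eqref{eq:sum1}, the sum over these budgets satisfies
\begin{equation}\label{eq:sum2}
\frac1{nw}\sum_k\kappa_{t,k}(w)\Bigl(1+\frac{|w-p|}p\Bigr)\le\frac1{2t}+\frac C{t^{3/2}w^{1/2}} .
\end{equation}

Let $w_0=K/(2n)$ and $w_1=\min(1,2L/n)$. Sum \eqref{eq:near} over $K\le k\le L$, apply \eqref{eq:sum2}, and then sum over $1/(2w)\le t\le n$. The result is
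\begin{equation}\label{eq:master}
\sum_{k=K}^L\ell_{k,n}\le\int_{[w_0,w_1]}\Bigl(\frac12\log(2nw)+C\Bigr)\lambda(dw)+C\log(2L).
\end{equation}

\subsubsection*{Step 3: telescoping}
By Lemma~\ref{lem:ric}, $\lambda([w_0,w_1])\le1+\frac14\log(4L)$. Write $\log(2nw)=\int_{1/(2n)}^wdy/y$. Fubini's theorem and the same lemma give
\begin{align*}
\int_{[w_0,w_1]}\log(2nw)\,\lambda(dw)&=\int_{1/(2n)}^{w_1}\lambda\bigl([\max(w_0,y),w_1]\bigr)\frac{dy}y\\
&\le\log(4L)+\int_{w_0}^{w_1}\log(2nw)\,g(1-g)\,\frac{dw}w .
\end{align*}
Replacing $[w_0,w_1]$ by $[K/n,L/n]$, and $\log(2nw)$ by $\log(nw)$, changes the last integral by at most $C\log(2L)$.

Let $\omega_k$ be the total variation of $g$ on $(k/n,(k+1)/n]$. By \eqref{eq:ric},
\[
\sum_{K\le k<L}\omega_k\le\lambda([w_0,w_1])+\tfrac14\log L\le C\log(2L).
\]
Since $x(1-x)$ is $1$-Lipschitz on $[0,1]$,
\[
\int_{k/n}^{(k+1)/n}\log(nw)\,g(1-g)\,\frac{dw}w\le\frac{\log(k+1)}k\bigl(g_k(1-g_k)+\omega_k\bigr)\le g_k(1-g_k)\frac{\log k}k+\frac1{k^2}+\omega_k .
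\]
Summing over $K\le k<L$ and substituting into \eqref{eq:master} proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:free}}
Part (i) follows from $g_k(1-g_k)\le1/4$ and $\sum_{k\le L}\log k/k=\frac12\log^2L+O(1)$. It also gives the upper bound in (ii).

For the lower bound in (ii), take $Q(u)=u^{-1/2}$ and $\eta>0$. By Theorem~\ref{thm:regret}, there is $K$ such that the loss is at least $(\frac18-\eta)\log k/k$ whenever $K\le k\le n/K$. These terms add up to $(\frac1{16}-\frac\eta2+o(1))\log^2n$.

For (iii), Theorem~\ref{thm:free} bounds the sum of the losses over $[K,2K]$ by $C\log(2K)$, and each loss is nonnegative.

In (iv), $g_k\to\gamma$ uniformly over $k\le L$. Moreover, $\sum_{k=K}^L\log k/k\ge\frac12\log(L/K)\log L-O(1)$, which dominates the error term $C\log(2L)$. \qed

\subsection{Proof of Proposition~\ref{prop:point}}
On $(p/2,2p)$ we have $\lambda(dw)\le\beta\,dw/w$ and $w^{-2}(1+|w-p|/p)\le p^{-2}(1+C|w-p|/p)$. For $tp\ge1$, the moment bounds give
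\[
\int_0^1\kappa_{t,k}(w)\,dw=\frac{\E(Y_t-p)^2}2\le\frac p{2t},\qquad\int_0^1\kappa_{t,k}(w)|w-p|\,dw=\frac{\E|Y_t-p|^3}6\le C\Bigl(\frac pt\Bigr)^{3/2}.
\]
Substituting into \eqref{eq:near} yields
\[
\ell_{k,n}\le\frac{129}k+\frac\beta{np^2}\sum_{1/p\le t\le n}\Bigl(\frac p{2t}+\frac{C\sqrt p}{t^{3/2}}\Bigr)\le\frac{\beta\log k}{2k}+\frac{C(1+\beta)}k .
\]
For $Q(u)=u^{-\gamma}$ we have $\theta\equiv\gamma(1-\gamma)\le1/4$. Letting $n\to\infty$ and using \eqref{eq:KM1} gives the last claim. \qed

\end{document}
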